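\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Deep Linear Networks can Benignly Overfit\\ when Efficient Algorithms Do}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that gradient descent on a deep linear network with the quadratic loss can efficiently emulate general algorithms for linear regression. Given any Boolean circuit that computes an estimate from the normalized least-squares statistics, read to inverse polynomial precision, we construct a data-independent initialization from which training converges to the interpolator nearest to that estimate, up to a small error. The network is fully connected, it starts near the zero function, and its middle layers stay close to the identity. The depth, the width and the number of steps are polynomial. The guarantee survives inverse polynomial perturbations of the initial weights, and it holds for all smaller step sizes, including gradient flow. As a consequence, with independent Gaussian features, deep linear networks can reduce the price of fitting the noise to $O(n/d)$ with no condition on the effective ranks of the covariance. They can therefore benignly overfit, in polynomial time, where networks with one or two layers fail from every initialization.
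\end{abstract}

\section{Introduction}

A model that fits noisy training data exactly can still predict well. In linear regression this benign overfitting is understood in detail for the minimum $\ell_2$-norm interpolant, where it is governed by the effective ranks of the covariance matrix \cite{BLLT20}. Gradient descent from zero finds that interpolant when the model is parameterized directly. A basic question is what else it can find, in a reasonable amount of time, when the model has many layers.

Chatterji and Long \cite{CL23} studied this question for deep linear networks. With the middle layers initialized to the identity and the outer layers at random, they proved risk bounds close to those of the minimum $\ell_2$-norm interpolant. Since all interpolators agree on the span of the data, they argued that depth does not help to hide the noise. They also suggested that a deep linear parameterization can promote benign overfitting only by starting near the regression function, and they proposed proving a lower bound to this effect, for random or for arbitrary initializations. Lower bounds of this kind hold when the first layer has a rotation invariant distribution \cite{Ng04,WKA21}. For arbitrary initializations, the bounds of Warmuth, Kot{\l}owski and Amid \cite{WKA21} cover two layers.

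In this paper we show that deeper networks are about as capable as polynomial-time computation itself. Our first main result starts from an arbitrary circuit that maps rounded, normalized values of $X^\top X$ and $X^\top Y$ to an estimate. It produces an initialization from which plain gradient descent, applied to all of the weights with one step size, converges to approximately the interpolator nearest to that estimate. Every resource is polynomial: the size of the network, the number of steps, and the inverse of the precision with which the initial weights must be set. The initialization is a small layerwise perturbation of one that yields the minimum $\ell_2$-norm interpolant, and the function that it computes is nearly zero.

Our second main result concerns the noise. When the features are independent Gaussians with unknown variances, an interpolating deep linear network can match any such estimator that has bounded average training error, up to a constant factor and an additive term of order $n/d$. Our last result applies this to a spiked covariance model in which the noise alone makes the minimum $\ell_2$-norm interpolant fail.

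The closest earlier results are those of Abbe and Sandon \cite{AS20} and Abbe et al.\ \cite{AKMSS21}, who showed that gradient methods on specially designed nonlinear networks emulate efficient learning algorithms. The idea of writing a program into the initialization comes from that work and from Finn and Levine \cite{FL18}. Those constructions compute with their nonlinear activations. In a linear network, all of the logic has to be carried out by the training dynamics.

The proof has three ingredients. First, a slowly varying change of basis in the hidden layers makes chosen entries of a near-identity network learn much faster than the others, so that it behaves like a graph with a few trainable edges. Second, nine such edges can be wired into a \emph{switch}, whose gain passes from $0$ to $1$ when the accumulated gradient crosses a threshold. The gain is affine in each weight, so it has no strict local maximum to rest in, but we design it so that errors grow only polynomially. Third, gradients travel backward along every wire, so the later parts of a computation push on the earlier ones. We connect the switches so that these forces reinforce the decisions already made. As a result, a constant number of polynomially separated scales suffices, however long the computation is.

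\paragraph{Organization.}
Section~\ref{s:prelim} describes the setting and Section~\ref{s:main} states the results. They are proved in Sections~\ref{s:proof1}, \ref{s:proof2} and \ref{s:proof3}, and Section~\ref{s:discussion} contains a discussion. Appendix~\ref{a:related} covers further related work, and Appendix~\ref{a:opt} contains the analysis of the training dynamics.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of all the entries of a vector, a matrix or a tuple of matrices, $\|\cdot\|_{op}$ for the operator norm, and $M^+$ for the pseudoinverse. The standard basis vectors are $e_1,e_2,\ldots$, and $[k]=\{1,\ldots,k\}$. The letter $c$ denotes a large enough absolute constant, whose value may change from line to line.

\subsection{Setting}
We consider regression with $d$ inputs, one output and $n$ examples, where $d>n\ge2$. The data are $X\in\R^{n\times d}$ and $Y\in\R^n$, and the training loss is $\cL(\Theta)=\frac12\|Y-X\Theta\|^2$. If the covariates have second moment matrix $\Sigma$ and the optimal linear regressor is $\Theta^\star$, the excess risk is
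\[
\Risk(\Theta)=\|\Sigma^{1/2}(\Theta-\Theta^\star)\|^2 .
\]
Our first theorem needs only the following deterministic condition.

\begin{definition}
A dataset is \emph{$B$-regular} if $\|Y\|$ and the $n$ singular values of $X$ lie in $[1/B,B]$.
\end{definition}

The \emph{normalized statistics} of a dataset, and the normalized negative gradient, are
\[
H=\frac{X^\top X}{\|X^\top Y\|},\qquad b=\frac{X^\top Y}{\|X^\top Y\|},\qquad u(\theta)=b-H\theta .
\]
For a $B$-regular dataset the nonzero eigenvalues of $H$ lie in $[B^{-4},B^4]$, and $u(\theta)$ is always in the range of $H$. The orthogonal projection onto the set of interpolators is
\[
\Pi(\theta)=\theta+X^+(Y-X\theta)=\theta+H^+u(\theta).
\]
The minimum $\ell_2$-norm interpolant is $\Theta_{\ell_2}=\Pi(0)$.

\subsection{Deep Linear Models}
A network of depth $L$ and width $m$ has weights $W=(W_1,\ldots,W_L)$, with $W_1\in\R^{m\times d}$, $W_2,\ldots,W_{L-1}\in\R^{m\times m}$ and $W_L\in\R^{1\times m}$. It represents $\Theta=(W_L\cdots W_1)^\top$. Gradient descent with step size $h>0$ is the iteration
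\[
W^{(t+h)}=W^{(t)}-h\,\nabla_W\cL(\Theta^{(t)}),\qquad t=0,h,2h,\ldots,
\]
and by step size $h=0$ we mean gradient flow.

\begin{definition}
An initialization is \emph{$\eps$-near-identity} if $m>d$, the layer $W_1$ copies the input to the first $d$ hidden units, $W_L=e_m^\top$, and $\|W_l-I\|_{op}\le\eps$ for $1<l<L$.
\end{definition}

The case $\eps=0$ is the modified identity initialization of \cite{ZLG20}. The only interpolator that it can reach is $\Theta_{\ell_2}$ (see Section~\ref{s:discussion}).

\subsection{Efficient Learners}
Training sees the data only through $X^\top X$ and $X^\top Y$, and multiplying both by a constant only changes the step size. An algorithm that is emulated at all small step sizes must therefore depend only on $(H,b)$. We let it read these statistics to finite precision. Throughout, $\eps\le1/2$ is a power of two, $B\ge2$ is an integer and $0<\delta<1/2$.

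\begin{definition}
An \emph{$\eps$-rounding} of a dataset is a pair $(\hat H,\hat b)$ whose entries are multiples of $\eps$, each within $\eps$ of the corresponding entry of $(H,b)$. An \emph{$(S,B,\eps)$-learner} is a Boolean circuit $\cC$ with at most $S$ gates that maps the binary encoding of such a pair to a vector $\cC(\hat H,\hat b)\in\R^d$ of norm at most $B$, written in binary.
\end{definition}

Every polynomial-time algorithm with this input and output gives a learner with polynomial $S$. No continuity is assumed, so a learner may select variables, branch and iterate.

\section{Main Results}\label{s:main}

We first state the emulation theorem. We then use it to bound the price of fitting the noise, and finally we compare deep and shallow networks in a concrete model.

\subsection{Gradient Descent Emulates Every Efficient Learner}

\begin{theorem}\label{t:main}
There is an absolute constant $c$ such that the following holds. Let $\cC$ be an $(S,B,\eps)$-learner and let $P=dBS/(\eps\delta)$. There is a random $\eps$-near-identity initialization $\bar W$, independent of the data and of depth and width at most $P^c$, with the following property. For each $B$-regular dataset, with probability at least $1-\delta$, there is an $\eps$-rounding $(\hat H,\hat b)$ such that, for all initial weights with $\|W^{(0)}-\bar W\|\le P^{-c}$ and all step sizes $0\le h\le P^{-c}$:
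\begin{enumerate}
\item $\|\Theta^{(0)}\|\le\eps$, the loss never increases, and $\|W^{(t)}-W^{(0)}\|\le\eps$ for all $t$;
\item $\Theta^{(t)}$ converges to an interpolator $\Theta$, and $\|\Theta^{(t)}-\Theta\|\le e^{-t}$ for all $t\ge1$;
\item $\|\Theta-\Pi(\cC(\hat H,\hat b))\|\le\eps$.
\end{enumerate}
\end{theorem}

With $h=P^{-c}$, training comes within $\eta$ of its limit after $O(P^c\log(e/\eta))$ steps. The initial weights may be rounded to $O(\log P)$ bits. For every data distribution, Part~3 gives
\[
\sqrt{\Risk(\Theta)}\le\sqrt{\Risk\big(\Pi(\cC(\hat H,\hat b))\big)}+\eps\|\Sigma\|_{op}^{1/2}.
\]
So if an efficient interpolating learner benignly overfits on a family of problems with polynomially regular data, however its input is rounded, then a single efficiently trained network benignly overfits on the whole family. In the other direction, polynomially many steps of gradient descent on such a network form a polynomial-time computation, so the restriction to efficient learners cannot be removed.

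\subsection{Excess Risk Bound with Independent Features}

\begin{definition}
In a \emph{$B$-diagonal model} the rows of $X$ are independent $\mathsf N(0,\Sigma)$ vectors, where $\Sigma$ is diagonal with entries in $[1/B,1]$. The responses are $Y=X\Theta^\star+\Omega$, where $\|\Sigma^{1/2}\Theta^\star\|\le1$ and $\Omega\sim\mathsf N(0,I_n)$ is independent of $X$.
\end{definition}

The learner in the next theorem need not interpolate.

\begin{theorem}\label{t:noise}
Suppose that $n\ge c\log(d/\delta)$ and $B\ge d\ge cn$, and let $\cC$ be an $(S,B,\eps)$-learner. There is a random $\eps$-near-identity initialization, with polynomial bounds as in Theorem~\ref{t:main}, such that in every $B$-diagonal model, with probability at least $1-2\delta$, Parts~1 and~2 of Theorem~\ref{t:main} hold and
\[
\sqrt{\Risk(\Theta)}\le\sqrt{\Risk(\hat\theta)}+\frac{4\|Y-X\hat\theta\|}{\sqrt d}+\eps,
\]
where $\hat\theta$ is the output of $\cC$ on an $\eps$-rounding of the data.
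\end{theorem}

When $\|Y-X\hat\theta\|^2=O(n)$, the price of interpolating is of order $n/d$. This takes the place of the variance term $k/n+n/R_k$ in \cite{BLLT20,CL23}, which depends on the effective ranks of $\Sigma$ and need not be small. The initialization does not depend on $\Sigma$.

\begin{corollary}\label{c:sep}
Suppose that $n\ge c\log(d/\delta)$ and $d\ge cn$. Consider the $d$-diagonal models in which $\Sigma^{1/2}\Theta^\star\in\{0,e_1,\ldots,e_d\}$.
\begin{enumerate}
\item There is one random near-identity initialization, with depth, width and inverse step size polynomial in $d/\delta$, such that in each of these models, with probability at least $1-c\delta$, training converges as in Theorem~\ref{t:main} to an interpolator with
\[
\Risk(\Theta)\le c\left(\frac{\log(d/\delta)}{n}+\frac nd\right).
\]
\item If $4n$ diagonal entries of $\Sigma$ equal $1$ and the rest equal $n/d$, then $\Risk(\Theta_{\ell_2})\ge1/c$ with probability at least $1-c\delta$. This holds even when $\Theta^\star=0$.
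\item Fix $\Sigma$ and a network of depth at most two, with any width, any step size and any data-independent random initialization. For one of these choices of $\Theta^\star$, with probability at least $1-(4n+2)/d$, we have $\Risk(\Theta^{(t)})\ge1/2$ for all $t$.
\end{enumerate}
\end{corollary}

Parts~2 and~3 are included for comparison. They follow the known arguments of \cite{BLLT20} and \cite{WKA21}. When $\Theta^\star=0$, all of the risk comes from fitting the noise, so Parts~1 and~2 show that a deep parameterization can hide noise that the standard one cannot. This is consistent with the upper bounds of \cite{CL23}. The projection of $\Theta$ onto the span of the data is still $\Theta_{\ell_2}$. However, the orthogonal component also depends on the noise, and here it cancels most of the error of $\Theta_{\ell_2}$.

\section{Proof of Theorem~\ref{t:main}}\label{s:proof1}

The proof passes through a simple model of computation, in which a point moves downhill and may ask for the signs of directional derivatives.

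\begin{definition}
A \emph{program} consists of an \emph{idle direction} $v\in\R^d$ and stages $1,\ldots,K$. When it is run on a dataset, stage $k$ produces a bit $\beta_k$ and a \emph{move} $\Delta_k\in\R^d$. The \emph{positions} are $p_k=\Delta_1+\cdots+\Delta_k$, with $p_0=0$. There are two kinds of stage.
\begin{itemize}
\item A \emph{query stage} has a vector $q_k$. Its move is zero, and $\beta_k=1$ if and only if $\ip{q_k}{u(p_k)}>0$.
\item A \emph{table stage} has a set $I_k\subseteq[k-1]$ and one \emph{row} for each $r\in\{0,1\}^{I_k}$, which lists a bit and a move. It produces the entries of the row $(\beta_i)_{i\in I_k}$.
\end{itemize}
We regard a query stage as having $I_k=\emptyset$ and one row, with zero move. The program has \emph{size $N$} if $d$, the total number of rows, and the norms of $v$, the $q_k$ and the listed moves are all at most $N$.
\end{definition}

\begin{definition}
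A run is \emph{$N$-valid} if the dataset is $N^{1/4}$-regular and
\begin{enumerate}
\item[(V1)] $|\ip{q_k}{u(p_k)}|\ge1/N$ at every query stage;
\item[(V2)] $\ip{\Delta}{u(p_k)}\ge1/N$ for all $0\le k\le K$, whenever $\Delta$ is $v$ or a nonzero move of the run.
\end{enumerate}
\end{definition}

The next proposition, proved in Appendix~\ref{a:opt}, says that training executes programs. It takes two programs because we do not know in advance whether $v$ or $-v$ points downhill.

\begin{proposition}\label{p:opt}
Given two programs of size $N\ge c$ with opposite idle directions, there is a $(1/N)$-near-identity initialization $\bar W$, of depth and width at most $N^c$, with the following property. Suppose that one of the programs has an $N$-valid run ending at $p_K$, that $\|W^{(0)}-\bar W\|\le N^{-c}$, and that $0\le h\le N^{-c}$. Then Parts~1 and~2 of Theorem~\ref{t:main} hold with $\eps=1/N$, and $\|\Theta-\Pi(p_K)\|\le1/N$.
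\end{proposition}

Queries reveal only the direction of the gradient. The following lemma will show that directions are enough to recover $(H,b)$. Write $x\wedge x'=xx'^\top-x'x^\top$, so that $\|x\wedge x'\|_{op}$ is the area of the parallelogram spanned by $x$ and $x'$.

\begin{lemma}\label{l:wedge}
Let the matrix $M$ have second singular value $\sigma_2>0$. If $\|M'x\wedge Mx\|_{op}\le\nu\|x\|^2$ for all $x$, then $\|M'-sM\|_{op}\le6\nu/\sigma_2$ for some $s\in\R$.
\end{lemma}
\begin{proof}
Let $Mx_i=\sigma_iz_i$, for $i=1,2$, be the top two singular pairs. Choose $s$ so that $E=M'-sM$ has $\ip{z_1}{Ex_1}=0$. The hypothesis also holds for $E$, so $\|Ex_1\|\le\nu/\sigma_1$. By polarization, for unit vectors $x,x'$,
\begin{equation}\label{e:polar}
\|Ex\wedge Mx'+Ex'\wedge Mx\|_{op}\le2\nu .
\end{equation}
Taking $x'=x_1$ shows that the part of $Ex$ orthogonal to $z_1$ has norm at most $3\nu/\sigma_1$. For the part along $z_1$, multiply the wedge products by $z_1^\top$ on the left and $z_2$ on the right. The hypothesis at $x_2$ gives $|\ip{z_1}{Ex_2}|\le\nu/\sigma_2$. For unit $x\perp x_1,x_2$, inequality \eqref{e:polar} with $x'=x_2$ gives $|\ip{z_1}{Ex}|\le2\nu/\sigma_2$. Adding these bounds proves the lemma.
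\end{proof}

We also need to apply a pseudoinverse given inexact data.

\begin{lemma}\label{l:pinv}
Let $M\succeq0$ have its nonzero eigenvalues in $[1/R,R]$, and let $z$ be in its range, with $\|z\|\le R$. If $\|\tilde M-M\|_{op}$ and $\|\tilde z-z\|$ are at most $\eta\le1/4$, then
$\|(\tilde M+\sqrt\eta I)^{-1}\tilde z-M^+z\|\le5R^3\sqrt\eta$.
\end{lemma}
\begin{proof}
The vector $x=(M+\sqrt\eta I)^{-1}z$ satisfies $\|x\|\le R^2$ and $\|x-M^+z\|\le R^3\sqrt\eta$. The remaining error is $(\tilde M+\sqrt\eta I)^{-1}(\tilde z-z-(\tilde M-M)x)$, which has norm at most $2\sqrt\eta(1+R^2)$.
\end{proof}

We can now turn a learner into a program.

\begin{lemma}\label{l:program}
In the setting of Theorem~\ref{t:main}, there is a random pair of programs of size $N=P^c$ with opposite idle directions such that the following holds. For each $B$-regular dataset, with probability at least $1-\delta$, one of them has an $N$-valid run that ends within $\eps/2$ of $\Pi(\cC(\hat H,\hat b))$, for some $\eps$-rounding $(\hat H,\hat b)$.
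\end{lemma}
\begin{proof}
Let $\rho=\lceil P\rceil^{-c_0}$, where the integer $c_0$ is chosen last. In this proof $Q$ denotes quantities bounded by a fixed power of $P$ that does not depend on $c_0$.

Let $G=\lceil4d^3/\delta\rceil$. Draw $v$ uniformly from $[G]^d$ and $s$ uniformly from $[G]$. We describe the program with idle direction $v$; the other one is obtained by replacing $v$ with $-v$. Some coordinate has $|b_i|\ge1/\sqrt d$, and given the other coordinates, at most one value of $v_i$ makes $|\ip vb|<1/(2\sqrt d)$. So, except with probability $1/G$, we may exchange the programs if necessary and assume that $\ip vb\ge1/(2\sqrt d)$.

\paragraph{Probing.}
Let $a_i=i+4(d+1)i^2$ for $0\le i\le d+1$. The sum $a_i+a_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$. Put
\[
f_0=0,\qquad f_i=a_iv+\frac{e_i}{16d}\quad(i\in[d]),\qquad f_{d+1}=a_{d+1}v .
\]
The program visits the \emph{probe points} $\rho(f_i+f_j)$, for $0\le i\le j\le d+1$, in increasing order of $a_i+a_j$. There are at most $2d^2$ of them. Each move has the form $\Delta=\rho(av+e)$ with $a\ge1$ and $\|e\|\le1/(4d)$, so
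\begin{equation}\label{e:move}
\ip\Delta b\ge\rho/Q\qquad\text{and}\qquad\|\Delta\|\le Q\rho .
\end{equation}
At a probe point $p$ we have $\|u(p)-b\|\le Q\rho$. Hence $\ip v{u(p)}\ge1/(4\sqrt d)$, and the ratios $u_i(p)/\ip v{u(p)}$ lie in $[-8d,8d]$. At each probe point the program queries $e_i-\vartheta v$ for every $i\in[d]$ and every threshold $\vartheta\in\rho^3(\mathbb Z+s/G)\cap[-9d,9d]$.

A given ratio is closer than $\rho^3/(2G)$ to a threshold for at most one value of $s$. So, except with probability $2d^3/G$, every query has $|\ip q{u(p)}|\ge\rho^3/Q$, which gives (V1). The total failure probability is at most $\delta$.

\paragraph{Computing.}
A table stage with zero move can evaluate a Boolean gate, so the program can now perform any polynomial-time computation on the answers. By linear programming \cite{Kha79}, it finds a pair $(H',b')$ with entries bounded by $2dB^4$ and $\ip v{b'}=1$, such that $u'(p)=b'-H'p$ satisfies the weak form of every observed inequality. The pair $(H,b)/\ip vb$ is feasible.

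The two thresholds on either side of each true ratio show that, at every probe point,
\[
\left|u'_i(p)-\ip v{u'(p)}\frac{u_i(p)}{\ip v{u(p)}}\right|\le Q\rho^3,
\qquad\text{so}\qquad\|u'(p)\wedge u(p)\|_{op}\le Q\rho^3 .
\]
Substitute $p=\rho\sum_{i=1}^{d+1}z_if_i$ in $u'(p)\wedge u(p)$. The result is a quadratic polynomial in $z$. Its coefficients are first and second differences of its values at the probe points, so they are at most $Q\rho^3$. Each $e_i$ is a combination of $f_i$ and $f_{d+1}$ with coefficients at most $16d$. Therefore, as a polynomial in $p\in\R^d$, the wedge product has coefficients at most $Q\rho$.

After homogenizing, we may apply Lemma~\ref{l:wedge} to $M=[b,-H]$ and $M'=[b',-H']$. Since $n\ge2$, we have $\sigma_2(M)\ge B^{-4}$. Thus $M'$ is within $Q\rho$ of a multiple of $M$, and $\ip v{b'}=1$ forces the multiplier to be at least $1/Q$. Dividing by $\|b'\|$ yields $(H,b)$ up to an error of $Q\rho$.

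Rounding these estimates to the nearest multiples of $\eps$ gives an $\eps$-rounding $(\hat H,\hat b)$. The program evaluates $\cC$ on it. Using Lemma~\ref{l:pinv} and the unrounded estimates, it then computes
\[
\theta^\circ=\Pi(\cC(\hat H,\hat b))
\]
up to an error of $Q\sqrt\rho$. Note that $\|\theta^\circ\|\le2B^2$, that $H\theta^\circ=b$, and that $\ip{\theta^\circ}b=\|Y\|^2/\|X^\top Y\|\ge B^{-2}$.

\paragraph{Walking.}
For $i\in[d]$ let
\[
\psi_i=\theta^\circ_ie_i+\frac{\ip{\theta^\circ}b/d-\theta^\circ_ib_i}{\ip vb}\,v .
\]
Then $\sum_i\psi_i=\theta^\circ$ and $\ip{\psi_i}b=\ip{\theta^\circ}b/d\ge1/Q$. The program computes the two coefficients of each $\psi_i$ up to an error of $Q\sqrt\rho$, and stores them in $O(\log(P/\rho))$ bits. Call the resulting vectors $\tilde\psi_i$. A table stage that reads these bits has polynomially many rows and can make the move $\rho\tilde\psi_i$, which satisfies \eqref{e:move}.

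Let $\eps_1=\eps/(8B^2)$. The program ends by repeating the moves $\rho\tilde\psi_1,\ldots,\rho\tilde\psi_d$ for $\lfloor(1-\eps_1)/\rho\rfloor$ rounds. Every position $p$ of the whole run is within $Q\sqrt\rho$ of $z\theta^\circ$ for some $z\in[0,1-\eps_1]$, and so $\|u(p)-(1-z)b\|\le Q\sqrt\rho$. By \eqref{e:move}, every nonzero move has
\[
\ip\Delta{u(p)}\ge\eps_1\rho/Q-Q\rho^{3/2}\ge\rho^2
\]
when $c_0$ is large, and in the same way $\ip v{u(p)}\ge\rho$. This gives (V2). Finally, $\|p_K-\theta^\circ\|\le\eps/4+Q\sqrt\rho\le\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Apply Proposition~\ref{p:opt} to the programs of Lemma~\ref{l:program}, with $N\ge2/\eps$. The map $\Pi$ is $1$-Lipschitz and fixes $\theta^\circ$, so $\|\Theta-\theta^\circ\|\le1/N+\|p_K-\theta^\circ\|\le\eps$.
\end{proof}

\section{Proof of Theorem~\ref{t:noise}}\label{s:proof2}

We follow the idea of the hybrid interpolators of \cite{MVSS20}, which first estimate and then fit the residual. Here the residual is fitted with standardized features.

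Write $X=Z\Sigma^{1/2}$, and let $Z_1,\ldots,Z_d$ be the columns of $Z$. For $k\ge k'$, the singular values of a standard Gaussian $k\times k'$ matrix are within $\sqrt{k'}+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary~5.35]{Ver10}. So, with probability at least $1-\delta$,
\begin{equation}\label{e:gauss}
\frac n2\le\|Z_i\|^2\le2n\ \text{ for all }i,\qquad
\frac d4I\preceq ZZ^\top\preceq4dI,\qquad
\frac n2\le\|Y\|^2\le4n,\qquad\|\Omega\|^2\le2n .
\end{equation}
On this event the dataset is $B$-regular. Let $D=\diag(H_{11},\ldots,H_{dd})^{1/2}$, and consider the interpolator
\[
\theta'=\hat\theta+D^{-1}(XD^{-1})^+(Y-X\hat\theta)
=\hat\theta+D^{-1}(D^{-1}HD^{-1})^+D^{-1}u(\hat\theta).
\]
The matrix $D$ is proportional to $\Sigma^{1/2}E$, where $E=\diag(\|Z_i\|/\sqrt n)$ has entries in $[1/\sqrt2,\sqrt2]$. Hence
\[
\|\Sigma^{1/2}D^{-1}(XD^{-1})^+\|_{op}=\|E^{-1}(ZE^{-1})^+\|_{op}\le4/\sqrt d ,
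\]
and $\sqrt{\Risk(\theta')}\le\sqrt{\Risk(\hat\theta)}+4\|Y-X\hat\theta\|/\sqrt d$.

It remains to compute $\theta'$. Define a learner $\c C'$ that reads an $\eps'$-rounding, where $\eps'\le\eps/2$ is a small enough inverse polynomial in $P$. It rounds its input to the nearest multiples of $\eps$, which gives an $\eps$-rounding, and applies $\cC$ to obtain $\hat\theta$. On the event \eqref{e:gauss}, the diagonal of $D$ and the nonzero eigenvalues of $D^{-1}HD^{-1}$ are polynomially bounded above and below. So, by Lemma~\ref{l:pinv}, the new learner can output a vector within $\eps/2$ of $\theta'$. It outputs zero if the result exceeds a suitable polynomial bound, which does not happen on this event.

Projecting onto the interpolators does not increase the distance to $\theta'$. Theorem~\ref{t:main}, applied to the new learner, therefore gives $\|\Theta-\theta'\|\le\eps$. Since $\|\Sigma\|_{op}\le1$, the theorem follows. \qed

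\section{Proof of Corollary~\ref{c:sep}}\label{s:proof3}

\paragraph{Proof of Part 1.}
The learner picks the index $i$ that maximizes $\hat b_i^2/\hat H_{ii}$ and outputs $(\hat b_i/\hat H_{ii})e_i$, replaced by zero if this is undefined or has norm above $d$. With probability at least $1-c\delta$, the event \eqref{e:gauss} holds, and all of the $|\ip{Z_i}\Omega|$ and all of the $|\ip{Z_i}{Z_j}|$ with $i\ne j$ are at most $c\sqrt{n\log(d/\delta)}$.

The exact score $b_i^2/H_{ii}$ is proportional to $\ip{Z_i}Y^2/\|Z_i\|^2$. If $\Sigma^{1/2}\Theta^\star=e_j$, the score of $j$ is therefore at least twice any other score. Least squares on column $j$ in this case, or on any column $j$ when $\Theta^\star=0$, has residual norm at most $\|\Omega\|$ and excess risk
\[
\ip{Z_j}\Omega^2/\|Z_j\|^4\le c\log(d/\delta)/n .
\]
With $\eps$ a small enough inverse polynomial in $d$, rounding does not change the choice in the first case, and it changes the fitted coefficient by at most $1/d$. Now apply Theorem~\ref{t:noise} with $B=d$.

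\paragraph{Proof of Part 2.}
Let $Z'$ consist of the $4n$ columns of $Z$ that have unit variance in $X$. With probability at least $1-c\delta$, the event \eqref{e:gauss} holds and the singular values of $Z'$ lie in $[\sqrt n/2,7\sqrt n/2]$. Then $XX^\top\preceq17nI$ and $X\Sigma X^\top\succeq(n/4)I$, so $M=\Sigma^{1/2}X^\top(XX^\top)^{-1}$ satisfies $M^\top M\succeq I/(cn)$. For a vector $z$ that does not depend on $\Omega$,
\[
\Risk(\Theta_{\ell_2})=\|M\Omega-z\|^2\ge\|\Omega-M^+z\|^2/(cn).
\]
A noncentral $\chi^2_n$ variable stochastically dominates a central one, so the numerator is at least $n/2$ with probability at least $1-\delta$.

\paragraph{Proof of Part 3.}
Let $\mathcal R$ be the row span of $X$. For $L=2$, let $\mathcal E$ be the span of $W_2^{(0)\top}$ and $W_1^{(0)}\mathcal R$. The gradients with respect to $W_1$ and $W_2^\top$ are multiples of $W_2^\top u^\top$ and $W_1u$, where $u\in\mathcal R$. So training preserves the following affine conditions: $W_2^\top\in\mathcal E$, $W_1\mathcal R\subseteq\mathcal E$, and the rows of $W_1-W_1^{(0)}$ lie in $\mathcal R$. Hence $\Theta^{(t)}$ stays in $\mathcal V=\mathcal R+W_1^{(0)\top}\mathcal E$. For $L=1$ it stays in the span $\mathcal V$ of $\mathcal R$ and $\Theta^{(0)}$.

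In both cases $\dim\mathcal V\le2n+1$, and $\mathcal V$ does not depend on $\Theta^\star$. The squared norms of the projections of $e_1,\ldots,e_d$ onto $\Sigma^{1/2}\mathcal V$ sum to at most $2n+1$, so at most $4n+2$ of them exceed $1/2$. Averaging over the $d$ nonzero targets completes the proof. \qed

\section{Discussion}\label{s:discussion}

We have shown that neither linearity, nor the quadratic loss, nor layers close to the identity, nor small movement of the weights prevents gradient descent from running a general regression algorithm in polynomial time. A lower bound for deep linear networks that allows all such initializations would be a lower bound for all efficient interpolating learners in our sense.

For symmetric initializations, the picture suggested in \cite{CL23} is correct, by the invariance argument of \cite{Ng04,WKA21}. Let $R=2X^+X-I$ be the reflection in the span of the data. Replacing $W_1^{(0)}$ by $W_1^{(0)}R$ replaces $\Theta^{(t)}$ by $R\Theta^{(t)}$. If the first layer has i.i.d.\ centered Gaussian entries and training interpolates, then $\Theta-\Theta_{\ell_2}$ is symmetrically distributed given the data, so the expected risk is at least $\Risk(\Theta_{\ell_2})$. For the $0$-near-identity initialization, the same replacement is an orthogonal change of basis in the hidden layers, so $\Theta=R\Theta=\Theta_{\ell_2}$. In both cases it is the symmetry of the initialization that limits the network.

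Our initializations are designed, and the exponent $c$ is large, so the construction is not a practical training method. We have treated only one output, and our networks have polynomial depth. We do not know whether the same guarantees on running time and precision are possible at constant depth. It would also be interesting to know whether pretraining on related tasks finds initializations that hide noise in this way.

\appendix

\section{Additional Related Work}\label{a:related}

\subsection{Benign Overfitting}
Muthukumar et al.\ \cite{MVSS20} identified $n/d$ as the order of the unavoidable price of interpolating with Gaussian features, and attained it with explicit two-stage estimators. Chatterji, Long and Bartlett \cite{CLB22} bounded the excess risk of two-layer linear networks in terms of the quality of the initialization, and \cite{CL23} treated arbitrary depth.

\subsection{Implicit Bias}
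Descriptions of the implicit bias of fully connected linear networks are known for structured initializations \cite{Azu21,Kun24} and in an infinite-width limit, where training selects $\Theta_{\ell_2}$ \cite{CCFF22}. Razin and Cohen \cite{RC20} showed that norms need not explain the bias of matrix factorization. For the softmax loss, Garrod, Keating and Thrampoulidis \cite{GKT26} studied a low-rank bias induced by depth. When the parameterization can be chosen freely, gradient flow can reproduce mirror flows \cite{AW20,LWLA22}. Our switch is a one-dimensional instance of that idea, realized inside a linear network and made robust.

\subsection{Optimization of Deep Linear Networks}
Convergence from identity initializations was studied in \cite{BHL19,ZLG20}. Our last step, in which a lower bound on the gradient traps the iterates near an interpolator, is standard in that literature. The universality proof of Finn and Levine \cite{FL18} also uses a stack of linear layers, placed between nonlinear networks that encode the data and decode the answer.

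\section{Proof of Proposition~\ref{p:opt}}\label{a:opt}

In this appendix $Q$ denotes quantities bounded by a fixed power of $N$ that does not depend on the constants $c_1,c_2,\ldots$ chosen below. Let
\[
\kappa=N^{-c_1},\qquad\Lambda=\kappa^{-4},\qquad T=20N^2/\kappa,\qquad\gamma=\kappa^{c_2},\qquad\lambda=\gamma^{-2}.
\]
We take $c_1$ large enough that $Q\kappa$ is small for each of the finitely many bounds $Q$ that occur. A quantity is \emph{negligible} if it is at most $\gamma\kappa^{-c}$, where $c$ does not depend on $c_2$, and $\approx$ denotes equality up to a negligible error. We take $c_2$ large enough that all the negligible quantities that occur are below $\kappa^{10}$. The lower bound on $N$ is chosen last.

\subsection{A Switch}

For $a=(a_{ij})\in\R^{3\times3}$ define
\[
G(a)=1-\prod_{i=1}^3(1-a_{i1}a_{i2}a_{i3}).
\]
Let $\one$ be the all-ones array, and let $\alpha:\R\to(0,1)$ solve $\alpha'=\alpha^2(1-\alpha^3)^2$ with $\alpha(0)=1/2$. Then $z\mapsto\alpha(z)\one$ is a trajectory of $\nabla G$, along which $G$ rises from $0$ to $1$. We have $(1/\alpha)'\le-3/4$ for $z\le0$ and $(1/(1-\alpha))'\ge3/4$ for $z\ge0$. Hence
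\begin{equation}\label{e:tails}
\alpha(-z)\le\frac2{1+z}\qquad\text{and}\qquad1-\alpha(z)\le\frac2{1+z}\qquad\text{for }z\ge0 .
\end{equation}
The next lemma says that this trajectory can be followed back and forth with only polynomial sensitivity to errors.

\begin{lemma}\label{l:switch}
There is an absolute constant $c$ such that the following holds for all $Z\ge2$. Let $z(t)\in[-Z,Z]$ and $a(t)$ be Lipschitz on $[0,T']$, with $\dot a=\dot z\,\nabla G(a)+e(t)$. Put $\varrho=\|a(0)-\alpha(z(0))\one\|+\int_0^{T'}\|e\|$. If $\varrho\le Z^{-2c}$, then $\|a(t)-\alpha(z(t))\one\|\le Z^c\varrho$ for all $t$.
\end{lemma}
\begin{proof}
The Hessian of $G$ vanishes at $0$ and at $\one$. By \eqref{e:tails}, for $|z|\le Z$ it has norm at most $c/(1+|z|)$ within distance $1/Z$ of $\alpha(z)\one$. The integral of this bound over $[-Z,Z]$ is at most $c'\log Z$, for a constant $c'>1$.

Let $\varphi_s$ be the flow of $\nabla G$. By Gr\"onwall's inequality, for $z,z'\in[-Z,Z]$, the map $\varphi_{z'-z}$ is defined and $Z^{c'}$-Lipschitz on the open ball of radius $Z^{-c'-1}$ about $\alpha(z)\one$. As long as $a(t)$ is in this ball for $z=z(t)$, put $x(t)=\varphi_{-z(t)}(a(t))$. Since $D\varphi_s(a)\nabla G(a)=\nabla G(\varphi_s(a))$, the terms with $\dot z$ cancel, and $\dot x=D\varphi_{-z}(a)e$. Thus $\|x-\alpha(0)\one\|\le Z^{c'}\varrho$. Applying $\varphi_z$ gives
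\[
\|a-\alpha(z)\one\|\le Z^{2c'}\varrho .
\]
With $c=2c'$ this is less than $Z^{-c'-1}$, so $a(t)$ never leaves the ball.
\end{proof}

\subsection{A System of Switches}

For each of the two programs we create the following \emph{nodes}. Every row of every stage has a \emph{test} and a \emph{record}. Every query stage also has two \emph{sensors}, labeled $0$ and $1$. There is one \emph{final} node.

Node $j$ has a gain $g_j\in\R$, a direction $v_j\in\R^d$, an input $\iota_j$ and an output $\mu_j=g_j\iota_j$. Let $M_0=1$, and let $M_k$ be the total output of the records of stage $k$. If $k$ is a query stage, let $R_{k,\beta}$ be the output of its sensor $\beta$. If it is a table stage, let $R_{k,\beta}$ be the total output of its records whose rows list the bit $\beta$. The inputs and directions are as follows, where $v$ is the idle direction of the program in question.
\begin{center}
\renewcommand{\arraystretch}{1.25}
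\begin{tabular}{lll}
node & input $\iota_j$ & direction $v_j$\\\hline
test of row $r$ of stage $k$ & $M_{k-1}-\sum_{i\in I_k}R_{i,1-r_i}$ & $\kappa v$\\
record of a row with move $\Delta$ & $\mu_{\rm test}$ & $\Delta+\kappa v$\\
sensor $\beta$ of stage $k$ & $\mu_{\rm record}+\kappa^{-2}(\mu_{\rm test}-\mu_{\rm record})$ & $(2\beta-1)\kappa^4q_k$\\
final node & $M_K$ & $w+\kappa v$
\end{tabular}
\end{center}
Here $\mu_{\rm test}$ and $\mu_{\rm record}$ refer to the same row, and $w\in\R^d$ is a variable shared by the two programs. Informally, a test is enabled by the previous stage and is blocked by any earlier bit that disagrees with its row. A sensor samples the gradient between the switching of its test and its record. The vector $w$ fits the last residual.

The system represents the vector $\theta=\sum_j\mu_jv_j$. Order the nodes so that $\iota=\iota^0+C\mu$, with $C$ strictly lower triangular, and define $o_j=v_j+\sum_{l>j}C_{lj}g_lo_l$. Expanding $\theta$ as a sum over paths gives
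\begin{equation}\label{e:deriv}
\theta=\sum_j\iota^0_jg_jo_j,\qquad\frac{\partial\theta}{\partial g_j}=\iota_jo_j,\qquad\frac{\partial\theta}{\partial w}=\mu_*I,
\end{equation}
where $\mu_*$ is the total output of the two final nodes.

From now on, fix the dataset and let $v$ be the idle direction of the program with the valid run. Call a node of this program \emph{active} if it is the test or record of a row used by the run, the sensor $\beta_k$ of a query stage $k$, or the final node. All other nodes are \emph{inactive}. The active tests, records and final node form a \emph{chain}, in which each node feeds the next with coefficient $1$. Each active sensor is fed by two nodes of the chain and feeds only inactive tests. There are no other connections between active nodes.

Call $(g,w)$ \emph{tame} if $|g_j|\le\gamma$ at inactive nodes, $|g_j|\le1+\gamma$ at active nodes, and $\|w\|\le1/\kappa$.

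\begin{lemma}\label{l:tame}
On the tame set, $\|(I-|C|\diag|g|)^{-1}\|\le\kappa^{-c}$, where absolute values are taken entrywise. Consequently $\iota$, $\mu$, $o$ and $\theta$ are bounded by $\kappa^{-c}$ and are $\kappa^{-c}$-Lipschitz on this set.
\end{lemma}
\begin{proof}
The entries of the inverse are sums over paths. If the inactive gains are zero, only paths whose nodes are active, except possibly the last, contribute. There are at most two active paths between two given active nodes, and $(1+\gamma)^{2N+2}\le2$. This gives the bound when the inactive gains are zero. Restoring them is a negligible perturbation, which is handled by a Neumann series. The listed quantities and their derivatives are products of a bounded number of such path sums with $C$, $g$, $\iota^0$ and the directions, and the tame set is convex.
\end{proof}

Given trajectories $g(t)$ and $w(t)$, define the \emph{charge} of node $j$ by
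\begin{equation}\label{e:charge}
\dot\zeta_j=\iota_j\ip{o_j}{u(\theta)},\qquad
\zeta_j(0)=\begin{cases}-\kappa^3&\text{for sensors},\\-1&\text{otherwise}.\end{cases}
\end{equation}
The next lemma shows that the system executes the program whenever the gains follow the signs of the charges.

\begin{lemma}\label{l:dynamics}
Let $g$ and $w$ be Lipschitz on $[0,T']$, where $T'\le T$. Suppose that
\begin{enumerate}
\item[(i)] $-\gamma\le g_j\le1+\gamma$, with $g_j\le\gamma$ when $\zeta_j\le-\gamma$, and $g_j\ge1-\gamma$ when $\zeta_j\ge\gamma$;
\item[(ii)] $\|w(0)\|\le\gamma$ and $\|\dot w-\Lambda\mu_*u(\theta)\|\le\gamma$.
\end{enumerate}
Then, throughout $[0,T']$, the inactive charges are below $-\gamma$ and $\|w\|\le Q$. If $T'=T$, then $\mu_*\approx1$ on $[T-1,T]$ and $\|\theta(T)-\Pi(p_K)\|\le Q\kappa$.
\end{lemma}
\begin{proof}
Label the chain $1,\ldots,J$, where $J=2K+1$. Let $s_j$ and $t_j$ be the first times at which $\zeta_j$ equals $-\gamma$ and $2\gamma$ respectively, and put $t_0=0$. All claims are restricted to $[0,T']$, and we write $u$ for $u(\theta)$.

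\paragraph{Up to time $t_J$.}
We work under the provisional hypothesis that the inactive charges are at most $-\gamma$ and that $\|w\|\le\kappa^2$. We will show that these inequalities are strict, so by continuity they never fail.

Let $\bar g$ be obtained from $g$ by setting the inactive gains to zero and clipping the active ones to $[0,1]$. Bars denote quantities computed from $\bar g$; by Lemma~\ref{l:tame}, this changes them negligibly. Along the chain, $\bar\mu_j=\bar g_1\cdots\bar g_j$. So $1\ge\bar M_1\ge\cdots\ge\bar M_K\ge0$, and $\theta$ is within $Q\kappa$ of $\sum_k\bar M_k\Delta_k$, which is a convex combination of $p_0,\ldots,p_K$. By (V2), the idle direction and all nonzero moves of the run have inner product at least $1/(2N)$ with $u$.

For $j$ in the chain, $\bar o_j$ is a nonnegative combination of these vectors, in which $v$ has weight at least $\kappa$, plus terms of norm at most $Q\kappa^2$ from the sensors and from $w$. Therefore, with $\bar\mu_0=1$,
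\begin{equation}\label{e:chain}
\frac\kappa{3N}\le\ip{\bar o_j}u\le Q\qquad\text{and}\qquad\dot\zeta_j\approx\bar\mu_{j-1}\ip{\bar o_j}u .
\end{equation}
By induction on $j$, we have $\dot\zeta_j\ge\kappa/(4N)$ after time $t_{j-1}$, and
\begin{equation}\label{e:times}
s_j-t_{j-1}\ge1/Q,\qquad t_j-s_j\le12N\gamma/\kappa,\qquad t_j-t_{j-1}\le5N/\kappa .
\end{equation}
Indeed, for $j>1$ we have $\bar\mu_{j-1}\le\gamma$ before $s_{j-1}$, and the interval $[s_{j-1},t_{j-1}]$ has negligible length. So $\zeta_j\approx-1$ on $[0,t_{j-1}]$. After $t_{j-1}$, all earlier charges of the chain stay above $2\gamma$, so $\bar\mu_{j-1}\approx1$, and \eqref{e:chain} gives the claims.

In particular $t_J\le T-2$. Also $\mu_*$ is negligible before $s_J$, so (ii) and \eqref{e:times} show that $w$ is negligible up to $t_J$.

Next consider the sensors of a query stage $k$, whose test and record are the chain nodes $j$ and $j+1$. Their charges change negligibly before $t_j$ and during $[s_{j+1},t_{j+1}]$. During $[t_j,s_{j+1}]$, their inputs are $\approx\kappa^{-2}$, the tests that they feed have negligible gains, and $\|\theta-p_k\|\le Q\kappa$. By (V1) and \eqref{e:times}, over this interval the active sensor gains, and the inactive sensor loses, a charge of at least $\kappa^2/Q$.

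After $t_{j+1}$, their inputs are $\approx1$. The active sensor has $\|\bar o\|\le Q\kappa^4$. For the inactive one, $\bar o$ also contains a term $-\bar g_l\bar o_l$ for each active test $l$ that it feeds, and by \eqref{e:chain} these terms only lower its charge. So, in the remaining time, each of the two charges moves toward zero by at most $Q\kappa^4T\le Q\kappa^3$. Thus the inactive sensor always has charge at most $-\kappa^3/2$, and the active one has charge at least $\kappa^3$ from time $s_{j+1}$ on.

It follows that, for every stage $i$, we have $\bar R_{i,\beta_i}\ge\bar M_i$ up to a negligible error, while $\bar R_{i,1-\beta_i}=0$. Consider an inactive test of stage $k$ of the running program. Its row has $r_i\ne\beta_i$ for some $i<k$, so its input is at most $\bar M_{k-1}-\bar M_i\le0$, up to a negligible error. It feeds only its own inactive record, so $\bar o=\kappa v$. Its charge therefore increases at most negligibly.

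The first test of the other program has input $1$ and $\bar o=-\kappa v$, so its charge decreases. Every remaining inactive node has negligible input. This confirms the provisional hypothesis. At time $t_J$, the inactive charges are at most $-\kappa^3/2$, and all active charges other than $\zeta_J$ are at least $\kappa^3$.

\paragraph{After time $t_J$.}
Now the provisional hypothesis is that the inactive charges are at most $-\gamma$, the active charges are at least $\gamma$, and $\|w\|\le1/\kappa$. Under it, $\mu_*\approx1$ and $\theta\approx p+w$, where $p$ is a fixed vector with $\|p-p_K\|\le Q\kappa$. So $\dot w\approx\Lambda u(p+w)$. Since $H\succeq0$, errors in this linear equation accumulate at most additively, and
\[
w\approx\tilde w(t):=H^+\big(I-e^{-\Lambda(t-t_J)H}\big)u(p),\qquad
u\approx\tilde u(t):=e^{-\Lambda(t-t_J)H}u(p).
\]
Hence $\|w\|\le Q$ and $\int\|\tilde u\|\le Q/\Lambda$. All of the $|\iota_j|$ and $\|o_j\|$ are now at most $Q$, so every charge changes by at most $Q\kappa^4$. This is within the margin of every node except $J$.

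For that node, $\dot\zeta_J\approx\ip{\kappa v+\tilde w}{\tilde u}$. Diagonalizing $H$ shows that $\ip{\tilde w}{\tilde u}\ge0$, so $\|\tilde w\|$ is nondecreasing. While $\|\tilde w\|\le4N\kappa$, condition (V2) gives $\ip v{\tilde u}\ge1/(2N)$, and $\zeta_J$ increases. Afterwards,
\[
\zeta_J\approx\frac{\kappa\ip v{\tilde w}+\|\tilde w\|^2/2}\Lambda\ge\frac{\|\tilde w\|^2}{4\Lambda}\ge\kappa^6 .
\]
So this provisional hypothesis never fails either. Finally, $\theta(T)\approx p+H^+u(p)=\Pi(p)$, and $\Pi$ is $1$-Lipschitz.
\end{proof}

\subsection{From Switches to Near-Identity Layers}

Give node $j$ its own array $a_j\in\R^{3\times3}$, and set $g_j=G(a_j)$ and $w=\sqrt{\Lambda/\lambda}\,w'$. The \emph{trainable weights} are the entries of the $a_j$ and of $w'$. Their nominal initial values are $a_j=\alpha(\lambda\zeta_j(0))\one$ and $w'=0$.

\paragraph{A weighted graph.}
The map $x\mapsto\ip\theta x$ is computed by an acyclic graph with $Q$ edges, in which each vertex is a weighted sum of its predecessors and each trainable weight labels exactly one edge. The graph first computes $\ip{w'}x$. Then, going through the nodes from last to first, it computes $\ip{o_j}x$ and multiplies it by $G(a_j)$. Finally it outputs the first sum in \eqref{e:deriv}. Multiplication by $G(a_j)$ is done by a \emph{gadget} of constant size, which follows the formula for $G$ with factors in series and summands in parallel.

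List the edges so that those entering a vertex come before those leaving it, and so that the edges of each gadget are consecutive. Use one hidden unit for each vertex, with the inputs first and the output last. An edge from $i$ to $j$ of weight $s$ then acts by the matrix $I+se_je_i^\top$. Placed between the first and last layers of a near-identity initialization, the product of these matrices computes $\theta^\top$.

\paragraph{The layers.}
For a fixed edge these matrices commute, and multiplying them adds their weights. Replace each edge of nominal weight $s$ by $\lceil N|s|\rceil+1$ equal factors, each within $1/N$ of the identity. After the factors of each trainable edge, insert a \emph{ramp} of $2r$ identity matrices, where $r\le N^2$ is chosen below. Call the resulting tuple $\bar U$. Its depth $L$ is at most $\kappa^{-c}$.

Let $\sigma=1+1/N$. For the ramp of an edge from $i$ to $j$, let $F$ be diagonal, with $F_{ii}=\sigma$, $F_{jj}=1/\sigma$ and ones elsewhere. Along the ramp let $D_l$ run through $F,F^2,\ldots,F^r,\ldots,F,I$, and let $D_l=I$ for all other $l$. We use the coordinates $U$ defined by
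\[
W_l=D_lU_lD_{l-1}^{-1},
\]
and we let $\bar W$ correspond to $\bar U$. The product of the layers is unchanged. The ramp layers of $\bar W$ are $F^{\pm1}$, so $\bar W$ is $(1/N)$-near-identity. It does not depend on the data.

In these coordinates, training is gradient descent in which entry $(p,q)$ of $U_l$ has its step multiplied by the \emph{rate} $((D_{l-1})_{qq}/(D_l)_{pp})^2$. Call the $(j,i)$ entries of the layers in the ramp of an edge from $i$ to $j$ the \emph{main entries} of that edge, and put $A=\sigma^{2r}$. The rates of the main entries of an edge sum to
\[
\Gamma=2\sum_{k=1}^r\sigma^{4k-2}\ge A^2,
\]
while every entry that is not a main entry has rate at most $A$.

Given $U$, let $\tilde U$ agree with $U$ in the main entries and with $\bar U$ elsewhere. Then $\tilde U$ represents our graph, with each trainable weight equal to its nominal value plus the sum of its main entries. This defines $a$, $g$, $w$ and $\theta$ as functions of $U$. Call $\tilde U$ \emph{good} if $(g,w)$ is tame, the entries of the $a_j$ lie in $[-1,2]$, and the main entries are at most $\lambda^2$ in absolute value. Let $\ell=\cL/\|X^\top Y\|$, so that $-\nabla\ell=u$ as a function of $\Theta$.

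\begin{lemma}\label{l:smooth}
There is a bound $\Xi=\lambda^{c_3}$, not depending on $r$, such that within distance $1/\Xi$ of any good $\tilde U$, the maps $U\mapsto\Theta$ and $U\mapsto\ell$ and their first two derivatives are bounded by $\Xi$.
\end{lemma}
\begin{proof}
Consider a product of consecutive layers of $\tilde U$. At each end it may contain part of the layers of an edge and part of a gadget. These parts contribute factors of norm at most $\lambda^c$. The entries of the remaining product are sums over paths. A gadget crossed by a path contributes its gain, and a gadget in which the path starts or ends contributes a bounded factor. By Lemma~\ref{l:tame}, all products of consecutive layers therefore have operator norm at most some $R=\lambda^c$.

If each layer is perturbed by at most $1/(2LR)$, expanding in the perturbations bounds these products by $R\sum_k\binom Lk(2L)^{-k}\le2R$. Each partial derivative of $\Theta$ of order at most two is a product of at most three entries of such products. The bounds on $\ell$ follow from the chain rule.
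\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:opt}]
Let $\omega=\lambda^{-c_4}$, with $c_4$ large, and let $r$ be the least integer with $A\ge\omega^{-2}$. Then $r=O(N\log N)$, so $r\le N^2$ for large $N$, and $\Gamma$ is polynomial in $N$.

Multiply time by the factor $\Phi=\|X^\top Y\|\Gamma/\lambda$, which is at least $A^2/(N\lambda)$. In the new time, training descends $\ell$ with step $\tau=\Phi h$. The rates of the main entries of each edge sum to $\lambda$, and all other rates are at most $\lambda/A$. By taking the constant in the proposition large, we may assume that $\tau\le\omega^2$ and $\|U(0)-\bar U\|\le\omega^2$. Interpolate the iterates linearly. For gradient flow, take $\tau=0$ and read the one-step inequalities below as differential inequalities.

\paragraph{Training follows the system of switches.}
Let $[0,T']$ be the longest initial segment of $[0,T]$ on which $\tilde U$ is good and $\|U-\tilde U\|\le\omega$. At time $0$ these conditions hold strictly, by \eqref{e:tails}. We show that they hold strictly on $[0,T']$, which implies that $T'=T$.

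By Lemma~\ref{l:smooth}, the entries other than the main ones move by at most $T\lambda\Xi/A\le\omega/4$ in total. One step has length at most $\tau\lambda\Xi\le\omega$. So the gradient in use at time $t$ is within $2\Xi\omega$ of the gradient at $\tilde U(t)$. At $\tilde U(t)$, the derivative with respect to a main entry equals the derivative with respect to the weight of its edge, which is at most $\kappa^{-c}$ by Lemma~\ref{l:tame}. Hence the main entries stay below $T\lambda\kappa^{-c}\le\lambda^2/2$.

Summing over the main entries of each edge, and using \eqref{e:deriv} and \eqref{e:charge}, we get
\[
\dot a_j=\lambda\dot\zeta_j\,\nabla G(a_j)+e_j(t),\qquad\dot w=\Lambda\mu_*u(\theta)+e(t),
\]
where the error terms have norm at most $Q\lambda\Xi\omega$. Apply Lemma~\ref{l:switch} with $z=\lambda\zeta_j$ and $Z=\lambda^2$. For $c_4$ large it shows that $a_j$ is within $\gamma^2$ of $\alpha(\lambda\zeta_j)\one$.

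When $|\zeta_j|\ge\gamma$ we have $|\lambda\zeta_j|\ge1/\gamma$. By \eqref{e:tails}, the value $G(\alpha(\lambda\zeta_j)\one)$ is then within $c\gamma^3$ of $0$ or $1$, according to the sign of $\zeta_j$. So the hypotheses of Lemma~\ref{l:dynamics} hold, and the errors in the gains are in fact at most $\gamma/2$. That lemma shows that the inactive gains are at most $\gamma/2$ in absolute value and that $\|w\|\le Q$. All of the conditions are therefore strict, and $T'=T$.

Lemma~\ref{l:dynamics} now gives $\|\Theta(T)-\Pi(p_K)\|\le Q\kappa$. Also $\Theta(0)$ is negligible, because all of the initial gains are.

\paragraph{Convergence.}
Let $\|\nabla\ell\|_*^2$ be the sum of the squared partial derivatives, weighted by their rates. Since $\tau\lambda\Xi\le1$, every step that starts within $3\omega$ of a good point decreases $\ell$ by at least $\frac\tau2\|\nabla\ell\|_*^2$.

For $t\in[T-1,T]$ we have $\mu_*\approx1$. At $\tilde U(t)$, the derivative of $\Theta$ with respect to any main entry of the edge $w'_i$ is $\sqrt{\Lambda/\lambda}\,\mu_*$ times the $i$th basis vector. Group these entries by their position in the ramp. Within $3\omega$ of $\tilde U(t)$, each group has a $d\times d$ Jacobian with singular values at least $\frac12\sqrt{\Lambda/\lambda}$. The rates of the groups sum to $\lambda$, so
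\[
\|\nabla\ell\|_*^2\ge\frac\Lambda4\|u(\Theta)\|^2\ge\frac\Lambda{2N}\,\ell .
\]
Thus each step multiplies $\ell$ by at most $1-\tau\Lambda/(4N)$. This holds during $[T-1,T]$, and afterwards for as long as $U$ stays within $3\omega$ of $\tilde U(T)$.

The speed of $U$ is at most $\lambda\Xi\|u(\Theta)\|\le\lambda\Xi\sqrt{2N\ell}$. Since $\Lambda\ge N^4$, and all other parameters are polynomial in $N$, the distance traveled after any time $t\ge T$ is at most $e^{-N-(t-T)}$. This is less than $\omega$, so $U$ never leaves the ball. It converges, its limit $\Theta$ has zero loss, and
\[
\|\Theta(t)-\Theta\|\le\Xi e^{-N-(t-T)}\le\kappa e^{-(t-T)}\qquad(t\ge T).
\]
In particular $\|\Theta-\Pi(p_K)\|\le Q\kappa\le1/N$. Since $\Phi\ge2T$, returning to the original time gives Part~2.

The loss never increases, by the one-step bound above. The same bound and the Cauchy--Schwarz inequality show that $W$ moves by at most $\sqrt{2t\cL(\Theta^{(0)})}$ in original time $t$. For $t\le(T+1)/\Phi$ this is less than $1/(2N)$. After time $T/\Phi$, it moves by at most $Ae^{-N}\le1/(2N)$. This completes Part~1.
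\end{proof}

\end{document}
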